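# Near-Optimal Tuning for Linear Budgets on Sparse Problems Takes Θ(log n) Fitness Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Hall, Oliveto and Sudholt proved for two benchmark functions that the mutation rate of the (1+1) EA can be tuned with runs shorter than its optimisation time. We ask how few fitness evaluations tuning needs at all. We consider all *sparse* functions on $n$ bits, in which every variable interacts with a bounded number of others. The goal is to maximise the expected fitness after $\alpha n$ iterations, up to an error of $\varepsilon n$ in normalised fitness.

For constant parameter ranges and constant $\alpha$ and $\varepsilon$, we prove that $O(\log n)$ exact black-box evaluations suffice in expectation. This holds for a class of single-trajectory heuristics that includes the (1+1) EA and simulated annealing. On any one instance, the same order of evaluations yields a mutation schedule that is near-optimal among all parameter control schemes with bounded mutation strength.

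We also prove three worst-case lower bounds. Configurators that only observe the fitness values of runs need almost linear cutoff times. Every configurator needs $\Omega(\log n)$ evaluations. Finally, for the start point $0^n$, the cost must grow exponentially with $\alpha$, and it becomes polynomial in $n$ at a budget of order $n\log n$.

## 1 Introduction

The performance of a search heuristic depends on its parameters, and good values depend on the problem. Even for the (1+1) EA, the optimal mutation rate $\chi/n$ can have essentially any constant $\chi\ge1$ [10]. Users therefore rely on configurators such as ParamILS [4], irace [5] and SMAC [6]. These run the target algorithm many times, so tuning typically costs much more than the run that it is meant to improve.

Existing theory mostly bounds the number and length of such runs. Structured Procrastination [7] and LeapsAndBounds [8] give worst-case guarantees, and Balcan et al. [9] treat infinite parameter spaces with piecewise constant performance. Hall, Oliveto and Sudholt began the runtime analysis of configurators on specific problems [1–3]. In [1] they showed that comparing the best fitness values of runs permits smaller cutoff times than comparing optimisation times. A linear cutoff time suffices for Ridge, and about $0.72n^2$ iterations suffice for LeadingOnes. Their work raises the question of how far the cost of tuning can fall, in particular on the NP-hard problems that motivate it.

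We answer this question for sparse problems and linear budgets. Sparse problems include Max-Cut on bounded-degree graphs, Max-$k$-SAT with bounded occurrences, lattice spin glasses and adjacent NK landscapes. The interaction structure is unknown to the configurator, and we assume nothing about the shape of the configuration landscape.

Our configurator, ParamProbe, never runs the target algorithm. It picks a random variable, traces backwards the few mutations that can influence its final value, and learns only the part of the instance that they involve. This gives an exactly unbiased performance estimate for all configurations at once. For constant accuracy, $O(\log|\Theta|)$ probes select a near-optimal configuration from a space $\Theta$, and each probe has logarithmic cost (Theorem 1). The method also finds a schedule that competes with every bounded parameter control scheme, even one that knows the instance (Theorem 6).

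Run-based configurators cannot match this. For all constants $c$ and $\gamma>0$, there are two sparse instances that need different mutation rates but that $n^c$ runs of length $n^{1-\gamma}$ cannot distinguish by their fitness values (Theorem 9). The factor $\log n$ is necessary for every configurator (Theorem 10). Our cost grows exponentially in the ratio of the budget to $n$, and for the start point $0^n$ this is also necessary (Theorem 11). Ridge and LeadingOnes are not sparse, so these results do not contain those of [1].

Several ingredients come from elsewhere. Local simulation is the basic technique of sublinear-time approximation [11, 12], and it has been applied to Markov chains [13]. Interacting variables are found by binary search in linkage learning [14, 15]. That feedback gives little benefit in large systems is a theme of mean-field control [16]. Theorem 11 uses an argument from adaptive sensing [17]. Related ways to predict performance cheaply include Knuth's probes of backtrack trees [18], algorithm selection on subsampled instances [19], and the reuse of parameters of local quantum circuits [20]. We know of no earlier logarithmic bound on the number of evaluations needed to tune an evolutionary algorithm on such a class, and of no matching lower bound. Two proofs are deferred to the appendix.

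## 2 Preliminaries

### 2.1 The Algorithm Configuration Problem

A problem class $\Pi$ is a distribution over functions $f:\{0,1\}^n\to\mathbb R$. A single instance is a special case. The target algorithm will be used with a *budget* of $\kappa=\lfloor\alpha n\rfloor$ iterations. If $x_t$ is its search point after $t$ iterations, the performance of a configuration $\theta\in\Theta$ is
$$F(\theta)=\mathrm E[f(x_\kappa)-f(0^n)].$$
For elitist algorithms this is the expected best fitness, up to an offset that does not depend on $\theta$.

A configurator may draw instances from $\Pi$ and evaluate them exactly at points of its choice. Its *cost* is the number of evaluations. A configuration is *$\varepsilon$-optimal* if $F(\theta)\ge\sup_{\theta'}F(\theta')-\varepsilon\sigma n$, where $\sigma$ is the fitness scale defined next. The configurator need not know $\sigma$.

### 2.2 Problem Classes: Sparse Functions

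Let $x\oplus J$ be $x$ with the bits in $J$ flipped, and let $\Delta_i(x)=f(x\oplus\{i\})-f(x)$. Let $N[i]$ consist of $i$ and the variables on which $\Delta_i$ depends, and let $N[I]=\bigcup_{i\in I}N[i]$. Second differences are symmetric, so $j\in N[i]$ if and only if $i\in N[j]$. We call $f$ *$D$-sparse* if $|N[i]|\le D+1$ for all $i$.

Put $\mu_i=\max_x|\Delta_i(x)|$ and $\sigma^2=\frac1n\sum_i\mu_i^2$. For a class, $\sigma^2$ is also averaged over $\Pi$. As an example, take unweighted Max-$k$-SAT in which every variable occurs at least once and at most a constant number of times. Then $\varepsilon\sigma n$ is an $O(\varepsilon)$ fraction of the optimum.

With $d$ denoting Hamming distance, the Cauchy–Schwarz inequality gives, for each instance,
$$|f(x)-f(y)|\le\sigma\sqrt{n\,d(x,y)}.\tag{1}$$
Setting the bits of $x$ one at a time gives
$$f(x)-f(0^n)=\sum_i h_i(x),\qquad h_i(x)=x_i\,\Delta_i(x_1,\dots,x_{i-1},0,\dots,0).\tag{2}$$
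The term $h_i$ depends only on the bits in $N[i]$, and $|h_i|\le\mu_i$.

### 2.3 The Target Algorithms: Windowed Heuristics

A *windowed heuristic* draws $x_0$ independently of $f$ and $\theta$. In iteration $t$ it independently draws a *window* $I_t\subseteq[n]$ and a random seed $\omega_t$. The law of $I_t$ is invariant under permutations of $[n]$, is the same for all $t$ and $\theta$, and satisfies $\mathrm E|I_t|^2\le S$. The algorithm then flips a subset of $I_t$. Its choice may depend on $\theta$, $t$, $I_t$, $\omega_t$ and the differences $f(x_{t-1}\oplus J)-f(x_{t-1})$ for $J\subseteq I_t$. These differences are determined by the functions $\Delta_j$, $j\in I_t$, and the bits in $N[I_t]$.

The (1+1) EA flips each bit with probability $\chi/n$ and keeps the offspring unless it is worse. For $\chi\le\phi$ it is windowed with $S=\phi^2+\phi$. Each position joins the window with probability $\phi/n$, and it is mutated if its own uniform number in $\omega_t$ is at most $\chi/\phi$. Other examples are RLS$_k$, the $(1+\lambda)$ and $(1,\lambda)$ EAs, and simulated annealing with any cooling schedule, provided that $k$, $\lambda$ and $\chi$ are bounded.

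We write $\Lambda=e^{(D+1)S\alpha}$. By symmetry, every fixed $V\subseteq[n]$ satisfies
$$\mathrm E\big[|I_t|\,\mathbf 1\{I_t\cap V\neq\emptyset\}\big]\le\sum_{v\in V}\mathrm E\big[|I_t|\,\mathbf 1\{v\in I_t\}\big]\le\frac{S|V|}{n}.\tag{3}$$

### 2.4 The Configurator: ParamProbe

To *learn* a variable $j$ means to determine $N[j]$ and the table of $\Delta_j$, as described in Lemma 3. This is the only operation that evaluates $f$.

> **Algorithm 1: one probe**
>
> 1. Draw $f\sim\Pi$, a start point $x_0$, pairs $(I_t,\omega_t)$ for $t\le\kappa$, and a uniform $i\in[n]$.
> 2. Learn $i$ and set $V\leftarrow N[i]$.
> 3. For $t=\kappa,\dots,1$: if $I_t\cap V\ne\emptyset$, mark $t$, learn the unlearned variables of $I_t$, and set $V\leftarrow V\cup N[I_t]$.
> 4. For each $\theta$, start from $x_0$ and replay only the marked iterations, in increasing order, using the learned tables. If $y$ is the result, output $Y(\theta)=n\,h_i(y)$.

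ParamProbe makes $\lceil8\ln(2|\Theta|/\delta)\rceil$ groups of $\lceil16/\varepsilon^2\rceil$ independent probes. It returns the configuration with the largest median of group means.

## 3 Tuning with Logarithmically Many Evaluations

### 3.1 Analysis of ParamProbe

**Theorem 1.** *Consider a windowed heuristic with a finite configuration space $\Theta$ on a class of $D$-sparse functions, and let $\varepsilon,\delta\in(0,1/2)$. ParamProbe returns an $\varepsilon$-optimal configuration with probability at least $1-\delta$. It makes $R=O(\varepsilon^{-2}\log(|\Theta|/\delta))$ probes, and its expected cost is*
$$O\big((D+1)^2\,2^D\,\Lambda\,R\,\log(nR/\delta)\big).$$

**Corollary 2.** *For constant $D,\phi,\varepsilon,\delta$, an $\varepsilon$-optimal mutation parameter of the (1+1) EA in the continuous range $(0,\phi]$ can be found with probability $1-\delta$ at expected cost $e^{O(1+\alpha)}\log n$. This is $O(\log n)$ for linear budgets and $n^{o(1)}$ for budgets $o(n\log n)$.*

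We first show that learning a variable is cheap.

**Lemma 3.** *A variable $i$ can be learned with $O((D+1)2^D\log(n/\delta'))$ evaluations and failure probability at most $\delta'$. Even on failure, the reported set is contained in $N[i]$.*

*Proof.* Start with $J=\{i\}$. In a trial, draw $x$ uniformly and obtain $y$ by resampling the bits outside $J$. If $\Delta_i(x)\ne\Delta_i(y)$, binary search along a shortest path from $x$ to $y$ finds a member of $N[i]\setminus J$ with $O(\log n)$ evaluations. Add it to $J$.

Suppose that some $j\in N[i]\setminus J$ remains. With probability at least $2^{-D}$, the other relevant bits of $y$ make $\Delta_i(y)$ depend on $y_j$. At least one value of $y_j$ then makes the trial succeed. So a trial succeeds with probability at least $2^{-D-1}$.

Stop after $\lceil2^{D+1}\ln((D+1)/\delta')\rceil$ consecutive unsuccessful trials, and evaluate $\Delta_i$ on all assignments to $J$. There are at most $D$ successful trials, which gives both bounds. ∎

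The next lemma says that the replay is exact where it matters, and that few variables are involved.

**Lemma 4.** *If all learning succeeds, then $y$ agrees on $N[i]$ with the final point $x_\kappa$ of the full run that uses the same random choices. The final set $V$ has expected size at most $(D+1)\Lambda$, whether or not learning succeeds.*

*Proof.* Let $V_t$ be the set $V$ after iterations $\kappa,\dots,t+1$ have been scanned with the true neighbourhoods. Thus $V_\kappa=N[i]$. We show by induction that the replay and the full run agree on $V_t$ after iteration $t$. This holds for $t=0$.

If $t$ is unmarked, then $V_t=V_{t-1}$ and neither process changes a bit of this set. If $t$ is marked, then $V_{t-1}=V_t\cup N[I_t]$. Both processes therefore see the same fitness differences and flip the same bits.

The window $I_t$ is independent of $V_t$. By (3),
$$\mathrm E\big[|V_{t-1}|\mid V_t\big]\le\big(1+(D+1)S/n\big)|V_t|,$$
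so $\mathrm E|V_0|\le(D+1)\Lambda$. Learning failures can only make $V$ smaller. ∎

*Proof of Theorem 1.* Apply Lemma 3 with $\delta'=\delta/(2nR)$. All learning then succeeds with probability at least $1-\delta/2$. Every learned variable lies in $V$, so Lemma 4 gives the cost bound.

Now consider probes with error-free learning. By Lemma 4 and (2), $\mathrm EY(\theta)=F(\theta)$ and $\mathrm EY(\theta)^2\le\sigma^2n^2$. By Chebyshev's inequality, a group mean deviates from $F(\theta)$ by more than $\varepsilon\sigma n/2$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\delta/(2|\Theta|)$. A union bound completes the proof. ∎

For continuous parameters, and several times later, we need to bound how quickly two runs separate.

**Lemma 5.** *Let two runs $(x_t)$ and $(y_t)$ use the same windows. Suppose that, unless an event $\mathcal B_t$ occurs, they flip the same bits in iteration $t$ whenever they agree on $N[I_t]$. Then*
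$$\mathrm E\,d(x_\kappa,y_\kappa)\le\Lambda\Big(\mathrm E\,d(x_0,y_0)+\sum_{t\le\kappa}\mathrm E\big[|I_t|\mathbf 1_{\mathcal B_t}\big]\Big).$$

*Proof.* Let $X$ be the set of disagreeing positions before iteration $t$. The distance grows by at most $|I_t|$, and only if $\mathcal B_t$ occurs or $I_t$ meets $N[X]$. By (3), the second case contributes at most $(D+1)S|X|/n$ in expectation. Iterating gives the claim. ∎

*Proof of Corollary 2.* Run $\chi$ and $\chi'$ with the same random choices, and let $\mathcal B_t$ be the event that their mutations differ. Then $\mathrm E[|I_t|\mathbf 1_{\mathcal B_t}]\le(1+\phi)|\chi-\chi'|$. By Lemma 5, (1) and Cauchy–Schwarz,
$$|F(\chi)-F(\chi')|\le\sigma n\sqrt{\alpha(1+\phi)\Lambda|\chi-\chi'|}.\tag{4}$$
Hence a grid of $e^{O(1+\alpha)}$ points contains an $\varepsilon/2$-optimal value. Apply Theorem 1 to this grid with accuracy $\varepsilon/2$. ∎

### 3.2 Analysis of ParamProbe Against Parameter Control

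Let $\mathcal A$ be a finite set of configurations whose rules do not depend on $t$. A *control policy* selects a member of $\mathcal A$ before each iteration. It may use the whole history and complete knowledge of $f$, but not the coming window or seed. Self-adjusting mutation rates and selection hyper-heuristics are examples. A *schedule* is a sequence of at most $\kappa$ members of $\mathcal A$ that is fixed in advance.

**Theorem 6.** *Let $D,S,\alpha,|\mathcal A|,\varepsilon,\delta$ be constants, let $n$ be large enough, and let $x_0$ be fixed or uniform. For every $D$-sparse instance, a schedule can be found at expected cost $O(\log n)$ such that, with probability at least $1-\delta$, no control policy exceeds its performance by more than $\varepsilon\sigma n$. For the (1+1) EA this also holds against policies that choose each $\chi$ freely from $(0,\phi]$, for constant $\phi$.*

The idea is that every policy stays close to one of finitely many schedules. Since the result of each schedule is concentrated, choosing among them during the run gains almost nothing.

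**Lemma 7.** *In the setting of Theorem 6, every schedule satisfies $\mathrm E|f(x_\kappa)-\mathrm Ef(x_\kappa)|=O(\sigma n^{3/4})$.*

*Proof.* In (2), the terms with $\mu_i>\sigma n^{1/4}$ have total absolute value at most $\sigma n^{3/4}$. Let $f'$ be the sum of the other terms. One bit flip changes $f'$ by at most $2(D+1)\sigma n^{1/4}$. By Lemma 5, it changes $u_t(x)=\mathrm E[f'(x_\kappa)\mid x_t=x]$ by at most $L=2\Lambda(D+1)\sigma n^{1/4}$.

Each increment of the martingale $u_t(x_t)$ therefore has variance at most $L^2S$. The Efron–Stein inequality gives $\operatorname{Var}u_0(x_0)\le nL^2$. So $\operatorname{Var}f'(x_\kappa)=O(\sigma^2n^{3/2})$. ∎

*Proof of Theorem 6.* Let $P$ be a large constant and $\ell=\lceil\kappa/P^2\rceil$. Consider schedules with $P$ phases. In each phase the members of $\mathcal A$ are applied in a fixed order, each for a multiple of $\ell$ iterations between $0$ and $P\ell$. Let $\Theta$ be the set of such schedules of total length at most $\kappa$. Then $|\Theta|\le(P+1)^{P|\mathcal A|}$.

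Fix a policy and divide its run into $P$ phases of at most $P\ell$ iterations. For each phase and each $a\in\mathcal A$, draw an independent list of $P\ell$ window–seed pairs, cut into $P$ chunks of length $\ell$. Whenever the policy or a schedule applies $a$ in that phase, it takes the next pair of this list that it has not yet used. All runs share $x_0$, and each has its correct law.

Let $\theta^*\in\Theta$ be the random schedule that uses exactly the chunks that the policy uses completely. Let $X_p$ be the set on which their search points disagree after phase $p$. The set $X_{p-1}$ is independent of the lists of phase $p$.

Call a window $I$ of phase $p$ *clean* if $N[I]$ meets neither $X_{p-1}$ nor any other window in the lists of that phase. A clean window used by both runs makes them flip the same bits. Thus $X_p\setminus X_{p-1}$ is covered by the unclean windows and by at most one partly used chunk per list.

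By (3), the expected total size of the unclean windows is at most
$$|\mathcal A|P\ell\cdot\frac{(D+1)S}{n}\big(\mathrm E|X_{p-1}|+|\mathcal A|P\ell S\big).$$
The largest chunk of a list has expected total size at most $\ell S+P\sqrt{\ell S}$. For large $n$ and a constant $C$ independent of $P$, we obtain
$$\mathrm E|X_p|\le(1+C/P)\,\mathrm E|X_{p-1}|+Cn/P^2.$$
Hence $\mathrm E|X_P|\le Ce^Cn/P$.

The final fitness of $\theta^*$ is at most the largest final fitness among all schedules in $\Theta$. By (1) and Lemma 7, the performance of the policy is therefore at most
$$\max_{\theta\in\Theta}F(\theta)+O(|\Theta|\sigma n^{3/4})+\sigma n\sqrt{Ce^C/P}.$$
For large $P$ and $n$ the error terms sum to at most $\varepsilon\sigma n/2$. Schedules are windowed heuristics, so Theorem 1 with accuracy $\varepsilon/2$ finishes the proof for finite $\mathcal A$.

Finally, a policy with values in $(0,\phi]$ can be simulated alongside a run that uses its choices rounded to a fine constant grid. The argument for (4) makes the resulting loss an arbitrarily small multiple of $\sigma n$. ∎

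## 4 Lower Bounds on the Cost of Tuning

All our lower bounds concern the (1+1) EA on a single instance, with only two mutation rates to choose from. We say that a configurator *errs* if its answer is not $\varepsilon$-optimal.

We first give a lemma that turns a difference in attainable fitness into a difference in the best mutation rate. Let $\mathcal G_0$ and $\mathcal G_1$ be distributions over functions $g$ on $k$ bits, with $k$ constant. Assume that $\mathrm E\max|g|^2<\infty$ and that Hamming neighbours almost surely have different values. Start from a uniform point, try each single-bit flip at rate 1, and keep the improving ones. Let $G_b(s)$ be the expected value at time $s$ for $g\sim\mathcal G_b$.

**Lemma 8.** *Suppose that $G_0(0)=G_1(0)$ and $G_0(\infty)<G_1(\infty)$. Then there are constants $\alpha,\phi,\varepsilon>0$, an even number $m=\Theta(n)$ and a weight $W=\Theta(1)$ with the following property. Place independent $g_1,\dots,g_m\sim\mathcal G_b$ on disjoint blocks of variables, and let*
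$$f=W\sum_{j\le m}g_j+(\text{number of ones outside the blocks}).$$
*For uniform initialisation and $\Theta=\{1,\phi\}$, with probability $1-o(1)$ the only $\varepsilon$-optimal configuration is $1$ if $b=0$, and $\phi$ if $b=1$.*

The blocks are few and heavily weighted, so a higher rate simply speeds them up. The remaining bits favour the lower rate, and $W$ is chosen to balance the two effects. The proof is in the appendix.

### 4.1 Analysis of Run-Based Configurators

A *run-based configurator with cutoff time $T$* learns about $f$ only through *experiments*. An experiment draws a fresh start point, windows and seeds. For every configuration, it reports the fitness values of all parents and offspring in the first $T$ iterations. It does not report the search points. This model permits any performance metric computed from these values, adaptive capping, and common random numbers across configurations.

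**Theorem 9.** *For every integer $c\ge1$ and every $\gamma\in(0,1)$ there are constants $\alpha,\phi,\varepsilon>0$ and two 2-sparse functions with the following property. For uniform initialisation and $\Theta=\{1,\phi\}$, every run-based configurator that makes at most $n^c$ experiments with cutoff time $n^{1-\gamma}$ errs on one of them with probability at least $1/2-o(1)$.*

By Theorem 1, ParamProbe tunes both functions at expected cost $O(\log n)$.

*Proof.* Let $L=\lceil(c+2)/\gamma\rceil$ and $k=2L+2c+6$. Arrange the $k$ bits of a block in a cycle. Give edge $e$ the sign $s_e=(-1)^{x_e+x_{e+1}}$, except that $s_1$ is negated when $b=0$. Let
$$g(x)=\sum_{e=1}^k w_es_e,\qquad w_e=2e-1.$$
Under a uniform start, the signs are uniform subject to their product, which is $-1$ for $b=0$ and $+1$ for $b=1$. So $G_0(0)=G_1(0)=0$. Adjacent edges have different weights, so Hamming neighbours have different values.

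If $s_e=-1$ for some $e\ge2$, flipping the bit between edges $e-1$ and $e$ is an improvement. Hence $G_0(\infty)=k^2-2$ and $G_1(\infty)=k^2$. Lemma 8 yields two functions that need different configurations. It suffices to show that their outcomes in one experiment have total variation distance $O(n^{-c-1})$.

Call a position *touched* if it lies in some window. Positions are touched independently, each with probability at most $\phi n^{-\gamma}$. With probability $1-O(n^{-c-1})$, every block has fewer than $L$ touched positions and at least $m/2$ blocks have none.

Condition on such windows, on the seeds, on the initial bits outside the blocks, and on the initial signs of all edges incident to touched positions. These data have the same law for both functions, and they determine every fitness difference in the experiment. It remains to compare the laws of the integer $X=\sum w_es_e$, summed over all other edges of all blocks.

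Each block has at least $2c+6$ such edges. Their signs are uniform subject to a product, which is some $p_j$ for $b=1$ and $-p_j$ for $b=0$. The contribution of block $j$ thus has characteristic function $A_j\pm B_j$, where
$$A_j=\prod_e\cos(w_e\vartheta),\qquad B_j=p_j\prod_e\mathrm i\sin(w_e\vartheta).$$

Let $u=\min(\sin^2\vartheta,\cos^2\vartheta)$. For odd $w$ we have $|\sin w\vartheta|\le w|\sin\vartheta|$ and $|\cos w\vartheta|\le w|\cos\vartheta|$. So either all $|A_j|$ or all $|B_j|$ are $O(u^{c+3})$. Always $|A_j\pm B_j|\le1$. An untouched block contains the weights $1$, $3$ and $5$, so Cauchy–Schwarz gives
$$|A_j|+|B_j|\le\sqrt{\cos^2\vartheta\cos^23\vartheta+\sin^2\vartheta\sin^23\vartheta}\le\sqrt{1-u}.$$

Since $m$ is even, $\prod_j(A_j-B_j)=\prod_j(B_j-A_j)$. Use the first form if the $B_j$ are small and the second if the $A_j$ are small. Exchanging one factor at a time gives
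$$\Big|\prod_j(A_j+B_j)-\prod_j(A_j-B_j)\Big|=O\big(m\,u^{c+3}(1-u)^{(m-2)/4}\big)=O(n^{-c-2}),$$
uniformly in $\vartheta$. By Fourier inversion, the point probabilities of $X$ differ by $O(n^{-c-2})$. As $X$ takes $O(n)$ values, the claim follows. ∎

### 4.2 A Logarithmic Bound for All Configurators

One evaluation returns a real number that aggregates information from all variables, so counting bits gives no lower bound. We show instead that each evaluation makes only constant-factor progress towards locating an interacting pair.

**Theorem 10.** *There are constants $\alpha,\phi,\varepsilon>0$ such that, for uniform initialisation and $\Theta=\{1,\phi\}$, every configurator that makes at most $\frac15\log_2n$ evaluations errs with probability at least $1/2-o(1)$ on some real-valued 1-sparse function.*

By Markov's inequality, any constant error probability below $1/2$ requires expected cost $\Omega(\log n)$.

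*Proof.* **The blocks.** Write the bits of a block as $u,v\in\{\pm1\}$ and let $g(u,v)=au+a'v+suv$. Here $s$ is a uniform sign, and $a,a'$ are standard Gaussians with correlation $\rho s$. Take $\rho=-1/2$ for $\mathcal G_0$ and $\rho=1/2$ for $\mathcal G_1$. Clearly $G_0(0)=G_1(0)=0$.

The law of $(|a|,|a'|)$ is the same in both cases. Given these magnitudes, the event $aa's>0$ is more likely under $\mathcal G_1$. If both magnitudes are below 1, the process ends uniformly in one of the two states with $suv=1$. Its expected final value is then 1, whatever the sign of $aa's$. Otherwise the final value is $|a|+|a'|+1$ when $aa's>0$, and strictly smaller when $aa's<0$. Hence $G_0(\infty)<G_1(\infty)$, and Lemma 8 applies.

Now pair the first and second variables of the blocks by a uniformly random matching. The unknown part of $f$ is $W$ times
$$a^\top u+a'^\top v+u^\top Mv,\qquad u,v\in\{\pm1\}^m.$$
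Here $M$ is a uniform signed permutation matrix, and $a,a'$ are now standard Gaussian vectors with cross-covariance $\rho M$. We show that $\rho=\pm1/2$ are both indistinguishable from $\rho=0$. We may assume that the configurator is deterministic and makes $q\le\frac15\log_2n$ queries.

**Extra information.** The first $t$ queries partition the rows of $M$ into at most $2^t$ classes according to their $u$-values, and likewise the columns. Initially and after each query we reveal:

- the sum of $a$ over each row class and the sum of $a'$ over each column class;
- the numbers $n^+_{PQ}$ and $n^-_{PQ}$ of entries $+1$ and $-1$ of $M$ in $P\times Q$, for every row class $P$ and column class $Q$.

This transcript determines the answers. Define
$$C_{PQ}=\frac{n^+_{PQ}-n^-_{PQ}}{\sqrt{|P||Q|}},\qquad\Psi=\sum_{P,Q}C_{PQ}^2,\qquad Z=\sum_{P,Q}\frac{n^+_{PQ}+n^-_{PQ}}{|P||Q|}.$$

**The matrix $C$ stays small.** Let $\rho=0$. Initially $Z=\mathrm E\Psi=1/m$. Given the transcript, $M$ is uniform among the matrices with the revealed counts. A split of a class is therefore equivalent to a uniformly random split with the same part sizes.

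Consider splitting each row class into at most two parts. An entry in $P$ falls into a part $P'$ with probability $|P'|/|P|$, so $Z$ at most doubles in expectation. Sampling without replacement also gives
$$\mathrm E\frac{(n^+_{P'Q}-n^-_{P'Q})^2}{|P'|}\le\frac{|P'|}{|P|}\cdot\frac{(n^+_{PQ}-n^-_{PQ})^2}{|P|}+\frac{n^+_{PQ}+n^-_{PQ}}{|P|}.$$
So $\Psi$ grows by at most $2Z$ in expectation. The same holds for columns. After $q$ row splits and $q$ column splits, $\mathrm E\Psi\le2\cdot4^q/m$.

**The likelihood ratio.** Let $z$ list the final class sums, each divided by the square root of its class size. Its dimension is $r\le2^{q+1}$. For fixed classes and fixed $M$, it is Gaussian with covariance
$$\Sigma=\begin{pmatrix}I&\rho C\\\rho C^\top&I\end{pmatrix}.$$
We have $\|C\|\le\min(1,\sqrt\Psi)$, because $C$ is a compression of the orthogonal matrix $M$.

Given $M$, each refinement reveals coordinates in new orthonormal directions that are determined by the past. Their conditional densities are the same as if those directions had been fixed in advance. The log-likelihood ratio of $M$ and the transcript, relative to $\rho=0$, is therefore
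$$-\tfrac12\ln\det\Sigma-\tfrac12z^\top(\Sigma^{-1}-I)z.$$
Its absolute value is at most $\sqrt\Psi\,(r+|z|^2)$.

For $\rho=0$ each new coordinate is a fresh standard Gaussian, so $\mathrm E|z|^2\le2^{q+1}$. Since $4^q/\sqrt m\to0$, the likelihood ratio tends to 1 in probability under $\rho=0$. Both total variation distances thus tend to 0. The answer of the configurator has asymptotically the same law for $\rho=\pm1/2$, whereas by Lemma 8 the correct answers differ. ∎

### 4.3 The Dependence on the Budget

We finally show that the exponential dependence on $\alpha$ cannot be removed. Here the (1+1) EA starts at $0^n$, as it does for Ridge in [1]. Theorem 1 covers this start.

**Theorem 11.** *There are constants $\varepsilon,\alpha_0,c>0$ such that the following holds for all large multiples $n$ of 200 and all $\alpha\in[\alpha_0,c\ln n]$. For the start point $0^n$ and $\Theta=\{10,1000\}$, every configurator that makes at most $e^\alpha$ evaluations errs with probability at least $1/3$ on some real-valued 1-sparse function.*

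In particular, at the budget $cn\ln n$ more than $n^c$ evaluations are needed.

The construction is a chain reaction. An improving flip allows several harmful flips to be accepted with it, and each of these enables a new improving flip.

Put $\phi=1000$, $J=2\phi^2+4$, $L=21J$ and $c=1/J$. Divide the bits into $n/2$ pairs, of which $n/200$ are *heavy* and the others *light*. A pair contributes to the fitness as follows.

| Kind | No ones (*idle*) | One one (*excited*) | Two ones (*done*) |
|---|---|---|---|
| light | $0$ | $-1$ | $20$ |
| heavy | $0$ | $-L$ | $2\phi L$ |

A *trigger* is a pair whose first bit is complemented before the table is applied, so that it is excited at $0^n$. We choose one kind to contain triggers. The *favoured* rate is $\chi^*=10$ if this kind is light, and $\chi^*=\phi$ if it is heavy. Each pair of that kind is independently a trigger with probability $\xi=e^{-\chi^*\alpha/4}$. Call the resulting function $f^\circ$.

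**Lemma 12.** *Suppose that the number of triggers is within a factor 2 of its mean, and that $\alpha_0$ is large enough. However ties are broken, the expected gain in $f^\circ$ after $\kappa$ iterations is $\Omega(n)$ with the favoured rate and $O(e^{-\alpha/2}n)$ with the other rate. The implied constants do not depend on $\alpha$.*

The proof is in the appendix. We now hide the triggers under weak noise.

*Proof of Theorem 11.* Let $\bar f$ be the function without triggers, and let $\tau=e^{-\alpha/2}$. Obtain $f$ from $\bar f+(f^\circ-\mathrm Ef^\circ)$ by adding independent $N(0,\tau^2)$ noise to all four table entries of every pair.

**The noise does not change the better rate.** Let $r_j$ be the largest absolute difference between the tables of $f$ and $f^\circ$ on pair $j$. For every constant $p$ we have $\mathrm Er_j^p=O(\tau^p)$.

Compare the run on $f$ with a run on $f^\circ$ that breaks ties according to $f$. Since $f^\circ$ is integer-valued, Lemma 5 applies with $\mathcal B_t$ the event that $2\sum r_j\ge1$, summed over the pairs that meet $I_t$. All moments of $|I_t|$ are bounded, so $\mathrm E[|I_t|\mathbf 1_{\mathcal B_t}]=O(\tau^p)$. For a sufficiently large constant $p$, the final distance has expectation $O(\Lambda\kappa\tau^p)=O(\tau n)$. Also $\mathrm E\sum_jr_j=O(\tau n)$.

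By Markov's inequality and a Chernoff bound, the following hold together with probability at least $0.9$ over the instance: $\sigma=O(1)$, Lemma 12 applies, and both values of $F$ are within $O(\tau n)$ of the gains in that lemma. For suitable $\varepsilon$ and $\alpha_0$, only $\chi^*$ is then $\varepsilon$-optimal.

**The triggers cannot be detected.** Compare $f$ with the null instance, which is $\bar f$ plus noise. An evaluation is a linear functional of the vector of table entries. Let $v$ be the table vector of $f^\circ-\mathrm Ef^\circ$. It has mean zero and is independent across pairs, so $\mathrm E[vv^\top]$ has operator norm $O(\xi)$.

Fix the random choices of the configurator and orthonormalise its $q\le e^\alpha$ queries as they are made. For fixed $v$, the chain rule shows that the Kullback–Leibler divergence of the null transcript from the transcript with signal $v$ is
$$\mathrm E_{\rm null}|\operatorname{Proj}v|^2/(2\tau^2),$$
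where $\operatorname{Proj}$ projects onto the span of the queries. Under the null this span is independent of $v$. Averaging over $v$ gives $O(q\xi/\tau^2)=O(e^{-\alpha/2})$.

By convexity and Pinsker's inequality, both choices of trigger kind give transcripts within total variation distance $0.05$ of the null, for large $\alpha_0$. Under the null, some answer has probability at least $1/2$. On instances that favour the other answer, the configurator errs with probability at least $0.5-0.05-0.1>1/3$. ∎

## 5 Conclusions

On sparse problems with linear budgets, near-optimal tuning has worst-case cost $\Theta(\log n)$, exponentially less than a single run. The same cost suffices to compete with bounded parameter control on a given instance. Hall, Oliveto and Sudholt showed that a better performance metric can shorten the runs that a configurator needs. Theorem 9 limits what any metric based on fitness values can achieve, and Theorem 1 shows that direct probes of the instance pass this limit.

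The factor $\Lambda$ is large, so we make no claim about practical efficiency. It remains open whether Theorem 11 holds for uniform initialisation, and whether logarithmic tuning extends to algorithms with several parents or to instances of unbounded degree.

## References

[1] G. T. Hall, P. S. Oliveto, D. Sudholt. Analysis of the performance of algorithm configurators for search heuristics with global mutation operators. GECCO 2020. arXiv:2004.04519.

[2] G. T. Hall, P. S. Oliveto, D. Sudholt. On the impact of the cutoff time on the performance of algorithm configurators. GECCO 2019. arXiv:1904.06230.

[3] G. T. Hall, P. S. Oliveto, D. Sudholt. Fast perturbative algorithm configurators. PPSN 2020. arXiv:2007.03336.

[4] F. Hutter, H. H. Hoos, K. Leyton-Brown, T. Stützle. ParamILS: an automatic algorithm configuration framework. JAIR 36, 2009.

[5] M. López-Ibáñez et al. The irace package: iterated racing for automatic algorithm configuration. Operations Research Perspectives 3, 2016.

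[6] F. Hutter, H. H. Hoos, K. Leyton-Brown. Sequential model-based optimization for general algorithm configuration. LION 2011.

[7] R. Kleinberg, K. Leyton-Brown, B. Lucier. Efficiency through procrastination. IJCAI 2017.

[8] G. Weisz, A. György, C. Szepesvári. LeapsAndBounds: a method for approximately optimal algorithm configuration. ICML 2018.

[9] M.-F. Balcan, T. Sandholm, E. Vitercik. Learning to optimize computational resources: frugal training with generalization guarantees. arXiv:1905.10819.

[10] A. J. Kelley. All mutation rates $c/n$ for the (1+1) evolutionary algorithm. arXiv:2602.23573.

[11] M. Parnas, D. Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. Theoretical Computer Science 381, 2007.

[12] H. N. Nguyen, K. Onak. Constant-time approximation algorithms via local improvements. FOCS 2008.

[13] A. S. Biswas, R. Rubinfeld, A. Yodpinyanee. Local access to huge random objects through partial sampling. ITCS 2020.

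[14] M. J. Streeter. Upper bounds on the time and space complexity of optimizing additively separable functions. GECCO 2004.

[15] R. B. Heckendorn, A. H. Wright. Efficient linkage discovery by limited probing. Evolutionary Computation 12, 2004.

[16] N. Gast, B. Gaujal, J.-Y. Le Boudec. Mean field for Markov decision processes: from discrete to continuous optimization. IEEE Transactions on Automatic Control 57, 2012.

[17] E. Arias-Castro, E. J. Candès, M. A. Davenport. On the fundamental limits of adaptive sensing. IEEE Transactions on Information Theory 59, 2013.

[18] D. E. Knuth. Estimating the efficiency of backtrack programs. Mathematics of Computation 29, 1975.

[19] V. Chatziafratis, I. Karmarkar, Y. Li, E. Vitercik. Accelerating data-driven algorithm selection for combinatorial partitioning problems. NeurIPS 2025.

[20] F. G. S. L. Brandão et al. For fixed control parameters the quantum approximate optimization algorithm's objective function value concentrates for typical instances. arXiv:1812.04170.

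## A Omitted Proofs from Section 4

### A.1 Proof of Lemma 8

**Choice of $\alpha$ and $\phi$.** Put $d_b=G_b(\phi\alpha)-G_b(\alpha)$. The functions $G_b$ are continuous and non-decreasing. We can therefore fix a small $\alpha\le1/10$ such that $0\le d_0<d_1$ for all large $\phi$.

Let $nH(\chi)$ be the expected gain of the (1+1) EA on OneMax with $n$ bits in $\kappa$ iterations. For $\chi=1$, at least $n/4$ zeros remain throughout with probability $1-o(1)$. Hence $H(1)\ge\alpha/(4e)-o(1)$.

To bound $H(\phi)$, fix $\beta\in(0,1/2)$ and consider the potential $(|x|_1-(1/2+\beta)n)^+$. If $|x|_1=(1/2+\beta)n-j$, the change $X$ that mutation makes to the number of ones satisfies
$$\mathrm Ee^{\beta X}\le\exp\big(\phi[\cosh\beta-1-2(\beta-j/n)\sinh\beta]\big)\le\exp(-\phi\beta^2+\beta j^+)$$
for large $n$. The potential grows by at most $(X-j^+)^+$, which has expectation at most $e^{-\phi\beta^2}/\beta$. So
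$$H(\phi)\le\beta+\alpha e^{-\phi\beta^2}/\beta+o(1).$$
Choose $\beta$ small and then $\phi$ large. Then $h=H(1)-H(\phi)$ lies between a positive constant and 1.

**Separating the two parts.** For a small constant $\eta>0$, set
$$m=2\Big\lfloor\frac{\eta n}{2k}\Big\rfloor,\qquad W=\frac{2hn}{(d_0+d_1)m}.$$
Then $W\ge c_0/\eta$ for a constant $c_0>0$. In what follows, implied constants do not depend on $\eta$.

Couple the run on $f$ with a run on OneMax, and let $\mathcal B_t$ be the event that $I_t$ meets a block. We have $\mathrm E[|I_t|\mathbf 1_{\mathcal B_t}]=O(\eta)$. By Lemma 5, the expected gain outside the blocks is $nH(\chi)\pm O(\eta n)$.

Let $\nu_j>0$ be the smallest difference of $g_j$ between Hamming neighbours. Block $j$ is mutated at most $k\phi\alpha$ times in expectation. Such a mutation is a single flip in that block, accepted exactly when it improves $g_j$, unless one of two things happens. Either a second bit in some block is flipped, or at least $W\nu_j$ outside bits are flipped. The probability that either ever happens is
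$$O\big(\eta+\min(1,\eta/\nu_j)\big).$$

The ordered sequence of flips proposed in the block converges in total variation to that of rate-1 clocks run for time $\chi\alpha$. So the expected final value of $g_j$ differs from its value in the continuous-time process by at most
$$\max|g_j|\cdot O\big(\eta+\min(1,\eta/\nu_j)+o(1)\big).$$
By dominated convergence, the mean of this bound is arbitrarily small for small $\eta$ and large $n$.

By the law of large numbers, with probability $1-o(1)$, the difference $F(\phi)-F(1)$ is thus within an arbitrarily small multiple of $n$ of
$$Wmd_b-hn=(2b-1)\,hn\,\frac{d_1-d_0}{d_0+d_1}.$$
Fix $\eta$ so that the error is at most half of this margin. With $\eta$ fixed, the law of large numbers also gives $\sigma=O(1)$. The lemma follows for small enough $\varepsilon$. ∎

### A.2 Proof of Lemma 12

Let $K_t$ be the number of excited pairs and $U_t$ the number of non-idle pairs. A single flip in an idle or done pair loses at least 1. An accepted non-empty mutation must therefore touch an excited pair or flip both bits of some pair. The second case contributes $O(1/n)$ to the expected number of flipped bits. Hence
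$$\mathrm E[U_{t+1}-U_t\mid x_t]\le2\chi^2K_t/n+O(1/n).\tag{5}$$
The total gain is always $O(U_0+U_\kappa)$. Since $\alpha\le(\ln n)/J$, we also have $1/n\le e^{-J\alpha}$, and there are at least $n^{3/4}$ triggers.

**The favoured rate.** Let $K'_t$ count the excited pairs of the triggered kind, and suppose that $U_t\le\zeta n$ with $\zeta=1/(200\phi)$. Condition on flipping the bit that completes one given such pair. Call the mutation *productive* if:

- its other flips lie in distinct idle pairs;
- at least five of these pairs are of the triggered kind;
- with light triggers, they are all light and number at most 20, and with heavy triggers they number at most $2\phi$.

A productive mutation strictly increases $f^\circ$. By the Poisson approximation, its conditional probability exceeds $3/4$. With light triggers it is about $e^{-0.1}\Pr(5\le\mathrm{Poi}(9.9)\le20)>0.85$, and with heavy triggers it exceeds $0.9$. These events are disjoint for different completed pairs.

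Let $X$ be five times the indicator of a productive mutation, minus the number of excited pairs of the triggered kind that the mutation touches. Then
$$K'_{t+1}\ge K'_t+X\ge0,\qquad\mathrm EX\ge\Big(\frac{15}4-2\Big)\frac{\chi^*K'_t}n,\qquad\mathrm EX^2=O(K'_t/n).$$
Put $y=K'_t+1$ and use the identity
$$\frac1{y+X}=\frac1y-\frac X{y^2}+\frac{X^2}{y^2(y+X)}.$$
If $K'_t\ge n^{1/4}$, the event $X<-K'_t/2$ has superpolynomially small probability, so $\mathrm E[X^2/(y+X)]=O(1/n)$. It follows that
$$\mathrm E\Big[\frac1{K'_{t+1}+1}\;\Big|\;x_t\Big]\le\Big(1-\frac{\chi^*}{2n}\Big)\frac1{K'_t+1}.$$

Stop as soon as $U_t>\zeta n$ or $K'_t<n^{1/4}$. The probability of stopping for the second reason is at most $(n^{1/4}+1)/K'_0=o(1)$. The probability of not stopping by time $\kappa$ is
$$O\big(ne^{-\chi^*\alpha/2}/K'_0\big)=O(e^{-\chi^*\alpha/4}).$$
So with probability at least $1/2$ we stop by time $\kappa$ with $U_t>\zeta n$.

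Summing (5) up to the stopping time gives $\sum_{t<\kappa}\mathrm EK_t/n=\Omega(n)$. Each iteration gains $\Omega(K_t/n)$ in expectation from single completing flips, and fitness never falls. The expected gain is therefore $\Omega(n)$.

**Heavy triggers and $\chi=10$.** Here $U_0\le ne^{-250\alpha}$. By (5),
$$\mathrm EU_\kappa\le e^{200\alpha}\big(U_0+O(\alpha)\big)=O(e^{-\alpha}n).$$

**Light triggers and $\chi=\phi$.** Write $U_t=U^\ell_t+U^h_t$ for the light and heavy parts, and stop as soon as $U_t>e^{-\alpha}n$. Mutations that touch an excited heavy pair or flip both bits of a pair add at most $2\phi^2U^h_t/n+O(1/n)$ to either part in expectation.

Any other mutation gains at most $21j$ from the $j$ bits that it flips in excited light pairs. The expected number of idle pairs touched on the event $j\ge j_0$ is at most $\phi(2\phi U^\ell_t/n)^{j_0}$.

Exciting an idle heavy pair in this way needs $j\ge J$. So before stopping,
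$$\mathrm E[U^h_{t+1}-U^h_t\mid x_t]\le2\phi^2U^h_t/n+O(e^{-J\alpha}).$$
As $U^h_0=0$, the stopped process satisfies $\mathrm EU^h_t=O(\alpha e^{-4\alpha}n)$ for $t\le\kappa$.

If $j=1$, acceptance allows at most 21 other flips. This case adds at most
$$42\phi\,\Pr\big(\mathrm{Bin}(n-1,\phi/n)\le21\big)\,U^\ell_t/n\le U^\ell_t/(2n)$$
to the light part in expectation. The case $j\ge2$ adds at most $4\phi^3e^{-\alpha}U^\ell_t/n\le U^\ell_t/(2n)$. Therefore
$$\mathrm E[U^\ell_{t+1}-U^\ell_t\mid x_t]\le U^\ell_t/n+2\phi^2U^h_t/n+O(1/n).$$
Since $U^\ell_0\le e^{-5\alpha/2}n$, the stopped process satisfies $\mathrm EU^\ell_\kappa=O(e^{-3\alpha/2}n)$.

By Markov's inequality, the process stops by time $\kappa$ with probability $O(e^{-\alpha/2})$. For the unstopped process this gives $\mathrm EU_\kappa=O(e^{-\alpha/2}n)$, as required. ∎
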